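# A Fourth-Root Law for Ising Model Approximation with Application to Unsupervised Ensemble Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summing hidden nodes out of an Ising model creates interactions of high order, and a common remedy is to replace the marginal by another Ising model. We determine how much this replacement can lose. For every ferromagnet with $k$ hidden nodes adjacent to $d$ observed nodes, we construct a fully observed ferromagnet $Q$ such that the marginal is at most $9^k\binom{d+k}{k}^{1/4}Q$ at every configuration. Neither the graph nor the size of the couplings is restricted. The exponent is optimal: the worst-case Kullback–Leibler divergence to the nearest Ising model equals $\frac14\log\binom{d+k}{k}$ up to an additive $3k$. For an ensemble of conditionally independent weak classifiers, we find the divergence of every instance within three nats. We also show that a single hidden node in a frustrated model can cost a number of nats linear in $d$.

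## 1 Introduction

In unsupervised ensemble learning one observes the votes of many classifiers and never the true label. Dawid and Skene in [5] took the votes to be independent given the label. Zhang and Cai in [14] allowed dependence by making the label a hidden node of an Ising model, whose neighbors they call experts. The votes alone then no longer follow an Ising model, and their method rests on approximating the law of the votes by one. The error of this approximation is not quantified there.

Earlier studies of this error are perturbative, numerical, or confined to homogeneous populations. Cox and Wermuth in [4] and Tkačik et al. in [13] expanded the marginal for small couplings. Roudi et al. in [12] analyzed pairwise models when few units are active. Outside these regimes the evidence is discouraging. Macke et al. in [10] showed that a thresholded Gaussian common input can produce a divergence linear in the population size, and Barreiro et al. in [2] observed roughly linear growth for a bimodal common input.

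The closest construction is that of Jaakkola and Jordan in [8]. They eliminate nodes one at a time through a quadratic upper bound on $\log\cosh$, and assess the accuracy experimentally. Bresler et al. in [3] showed that ferromagnetism makes bounded-degree models with hidden nodes learnable, with the higher-order interactions retained. We know of no earlier bound on the error of a pairwise approximation that is sublinear in the number of experts and holds for all ferromagnets, even with one hidden node.

In this paper, we show that hiding a node of degree $d$ in a ferromagnet costs at most $\frac14\log d+O(1)$ nats, and that this is attained. We also obtain the sharp extension to $k$ hidden nodes. Our elimination has the rank-one form used in [8]. The new parts are the guarantee, the order of elimination, and the matching lower bound. The tools are classical: the Gaussian (Hubbard–Stratonovich) transform, the Lee–Yang theorem [9] in the product form exploited by Newman [11], and random currents [1, 6, 7]. The lower bounds compare entropies of mixtures with equal moments, as is done to leading order in [10].

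Section 2 formulates the problem. Section 3 constructs the approximation and bounds its error. Section 4 gives the lower bounds. The proofs are in the Appendix.

## 2 Problem formulation

Let $\mathcal V=\mathcal H\cup\mathcal O$ consist of $k\ge1$ hidden nodes and $p\ge1$ observed nodes. Consider the distribution

$$
P_\theta(f)\propto\exp\Big\{\sum_{s<t}\theta_{st}f_sf_t\Big\},\qquad f\in\{-1,+1\}^{\mathcal V},\tag{2.1}
$$

with $\theta_{st}=\theta_{ts}$ and $\theta_{ss}=0$. Write $\widetilde P_\theta$ for its marginal on $\mathcal O$. The *expert set* $\mathcal N$ consists of the observed nodes that have a nonzero coupling to some hidden node, and $d=|\mathcal N|$. The setting of [14] is $\mathcal H=\{0\}$, with an extra term $\theta_0f_0$ in the exponent for the class prior.

We call (2.1) a *ferromagnet* if all $\theta_{st}\ge0$. If every cycle of the graph has an even number of negative edges, reversing the labels of some nodes produces a ferromagnet, so our bounds apply. This covers every tree, with experts of either sign. Otherwise the model is *frustrated*.

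For a distribution $P$ on $\{-1,+1\}^{\mathcal O}$, define

$$
\Delta(P)=\inf_Q D_{KL}(P\,\|\,Q),
$$

where $Q$ ranges over **all** Ising models on $\mathcal O$, with arbitrary fields and couplings of arbitrary signs. Logarithms are natural. Let $\Delta^*(d,k)$ be the supremum of $\Delta(\widetilde P_\theta)$ over ferromagnets with $k$ hidden nodes and at most $d$ experts. We ask:

1. How large is $\Delta^*(d,k)$?
2. Which ensembles are hardest to approximate, and what changes under frustration?

The answers come in two steps. The *eliminating step* removes hidden nodes one at a time while staying among ferromagnets. The *matching step* finds a distribution with the same first and second moments as $\widetilde P_\theta$ and larger entropy.

## 3 Eliminating step

### 3.1 Removal of one node

For a node $u$, define

$$
S_u=\sum_s\theta_{us}f_s,\qquad M_u=\mathbb E_\theta[f_uS_u],\qquad \kappa_u=M_u-\operatorname{Var}_\theta(f_uS_u).
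$$

**Lemma 3.1.** *Let $P_\theta$ be a ferromagnet and $u$ a node. Then $M_u\ge0$ and $\kappa_u\ge0$. Let $P_{\theta'}$ be the ferromagnet on $\mathcal V\setminus\{u\}$ with couplings*

$$
\theta'_{st}=\theta_{st}+\frac{\theta_{us}\theta_{ut}}{1+M_u},\qquad s\ne t.\tag{3.1}
$$

*At every configuration,*

$$
P_\theta(f_{\mathcal V\setminus\{u\}})\le 4\sqrt{\frac{e\,(1+M_u)}{4+\kappa_u}}\;P_{\theta'}(f_{\mathcal V\setminus\{u\}}).\tag{3.2}
$$

*Adding a field $\theta_uf_u$ to the exponent of (2.1) changes neither $M_u$ nor $\kappa_u$, and (3.2) remains true.*

### 3.2 Node selection

To use (3.2), we need a hidden node for which $\kappa_u$ is not too small compared with $M_u$. We find one through a combinatorial meaning of $\kappa_u$.

Call a multigraph *even* if all its degrees are even. A *random current* is a random even multigraph on $\mathcal V$ whose edge multiplicities $(n_{st})$ have probability proportional to $\prod_{s<t}\theta_{st}^{n_{st}}/n_{st}!$. Let $\Gamma$ be the superposition of two independent random currents, one red and one blue. A *bundle at $u$* is a nonempty set consisting of all edges of $\Gamma$ between $u$ and one connected component of $\Gamma-u$.

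**Lemma 3.2.** *In a ferromagnet, $2\kappa_u$ is the expected number of edges that lie in bundles at $u$ of size at least four.*

If the hidden nodes send many edges into a small set of neighbors, red and blue edges often meet. We show that all but $O(k)$ of the edges involved lie in large bundles. This gives the following inequality.

**Lemma 3.3.** *In a ferromagnet, let $\overline M=\sum_{u\in\mathcal H}M_u$. Then*

$$
\sum_{u\in\mathcal H}\kappa_u+2k\ \ge\ \frac{\overline M^{\,2}}{2(d+k)+\overline M}.\tag{3.3}
$$

*Consequently, for some $u\in\mathcal H$ the factor in (3.2) is at most $9\big((d+k)/k\big)^{1/4}$.*

> **Algorithm 1: Eliminating step**
>
> While a hidden node remains:
> - compute $M_u$ and $\kappa_u$ in the current model for each hidden $u$;
> - select a hidden $u$ minimizing $(1+M_u)/(4+\kappa_u)$;
> - delete $u$ and update the couplings by (3.1).
>
> Return the resulting model $Q_{\tilde\theta}$ on $\mathcal O$.

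### 3.3 Approximation correctness

**Theorem 3.1.** *For every ferromagnet, Algorithm 1 returns a ferromagnet $Q_{\tilde\theta}$ satisfying*

$$
\widetilde P_\theta(f)\ \le\ 9^k\binom{d+k}{k}^{1/4}Q_{\tilde\theta}(f)\qquad\text{for all }f\in\{-1,+1\}^{\mathcal O}.\tag{3.4}
$$

*Moreover $\tilde\theta_{st}\ge\theta_{st}$, with equality unless both $s$ and $t$ are experts. In particular,*

$$
\Delta(\widetilde P_\theta)\le\frac14\log\binom{d+k}{k}+k\log 9.
$$

*When $k=1$, the same conclusions hold for every class prior $\theta_0$.*

Since (3.4) is pointwise, it also applies under misspecification. On any data set, the best ferromagnet with $k$ hidden nodes exceeds the best fully observed ferromagnet in average log-likelihood by at most $\frac14\log\binom{p+k}{k}+k\log9$.

**Remark 1.** Nonnegative fields on all nodes are covered as well. Regard them as couplings to one extra observed node, apply the theorem, and condition that node to be $+1$. This event has probability $1/2$ in both models. Thus (3.4) holds with $d+1$ in place of $d$, for a model $Q$ with nonnegative couplings and fields.

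**Remark 2.** For $k=1$, (3.1) has the support and sign pattern proposed in [14], but different values. Theorem 3.1 of [14] states that the best approximation couples two experts by

$$
\tfrac12\log\frac{\cosh(\theta_{0s}+\theta_{0t})}{\cosh(\theta_{0s}-\theta_{0t})}.
$$

This value matches the correlation of an isolated pair, and it is not the minimizer in general. For a star with equal couplings $w>0$ it equals $J=\frac12\log\cosh 2w$. The normalizing constant of the resulting model is at least $e^{J\binom d2}$, so the divergence of $\widetilde P_\theta$ from that model is at least

$$
J\binom d2(1-\tanh^2w)-d\log2.
$$

This grows quadratically in $d$. We use no result of [14], and we do not claim that (3.1) is the exact minimizer.

## 4 Matching step

All our lower bounds use the following standard fact, in which $H$ denotes Shannon entropy.

**Lemma 4.1.** *If $R$ and $P$ have the same first and second moments, then $\Delta(P)\ge H(R)-H(P)$.*

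### 4.1 Conditionally independent experts

Consider a star with hidden center $0$ and balanced classes. Put $a_s=\tanh\theta_{0s}$, so that expert $s$ is correct with probability $(1+a_s)/2$.

**Theorem 4.1.** *If $|a_s|\le1/2$ for all $s$, then*

$$
\left|\ \Delta(\widetilde P_\theta)-\frac12\log\frac{1+\sum_sa_s^2}{1+\sum_sa_s^4}\ \right|\le3 .
$$

Suppose all $a_s$ equal $a\in(0,1/2]$. As $d$ grows, the error stays bounded if $a$ is fixed, and also if $a\le d^{-1/2}$. It reaches $\frac14\log d+O(1)$ at $a=d^{-1/4}$.

### 4.2 The worst case

No graph and no choice of nonnegative couplings is substantially worse than a disjoint union of such stars.

**Theorem 4.2.** *For all $d,k\ge1$,*

$$
\left|\ \Delta^*(d,k)-\frac14\log\binom{d+k}{k}\ \right|\le3k .
$$

*Furthermore, for all $d\ge4$ and $k\ge1$, $\Delta^*(d,k)$ lies between two positive absolute constant multiples of $k\log(1+d/k)$.*

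The upper bound is achieved by a ferromagnet that dominates the marginal pointwise and changes only couplings between experts. The lower bound holds against every Ising model.

### 4.3 Frustrated ensembles

The graph conditions (G1)–(G3) of [14] require that the hidden node have the largest degree by a margin of two, that non-experts reach it only through experts, and that no two experts be adjacent. These conditions do not keep the error small.

**Proposition 4.1.** *Let $m\ge2$ and $d=2m$. Attach $m$ disjoint triples $(s,s',r)$ of observed nodes to a hidden node $0$, with*

$$
\theta_{0s}=\theta_{0s'}=1,\qquad \theta_{sr}=2,\qquad\theta_{s'r}=-2,
$$

*and no other couplings or fields. This model satisfies (G1)–(G3), and*

$$
\Delta(\widetilde P_\theta)\ge0.016\,d-\log2 .
$$

If each $-2$ is replaced by $+2$, Theorem 3.1 gives $\Delta(\widetilde P_\theta)\le\frac14\log(d+1)+\log9$ on the same graph.

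## A Appendix

### A.1 Proof for Lemma 3.1

We use the Lee–Yang theorem in the following form [9, 11]: *if $\mu$ is a ferromagnet and all $w_s\ge0$, then every complex zero of $z\mapsto\mathbb E_\mu\exp(z\sum_sw_sf_s)$ is purely imaginary.*

Drop the subscript from $S_u,M_u,\kappa_u$, and allow a field $\theta_u\in\mathbb R$. Let $\mu$ be the ferromagnet obtained by deleting $u$, and put $L(z)=\mathbb E_\mu e^{zS}$. By flip symmetry, $L$ is even. Given $f_u$, the remaining spins have law $\mu e^{f_uS}/L(1)$. Hence the law of $f_uS$ does not depend on $\theta_u$, and

$$
M=(\log L)'(1),\qquad \operatorname{Var}(f_uS)=(\log L)''(1).
$$

The function $v\mapsto L(\sqrt v)$ is entire of order at most $1/2$, equals $1$ at the origin, and has only negative zeros $-y_j^2$. Hadamard's factorization gives $L(z)=\prod_j(1+z^2/y_j^2)$ with $\sum_jy_j^{-2}<\infty$. The product is empty if $S\equiv0$. Setting $q_j=1/(1+y_j^2)\in(0,1)$, we obtain

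$$
\frac{L(x)}{L(1)}=\prod_j\big(1+q_j(x^2-1)\big),\qquad M=2\sum_jq_j,\qquad\kappa=4\sum_jq_j^2 .
$$

In particular $M,\kappa\ge0$.

For $v>-1$,

$$
v-\log(1+v)=\int_0^v\frac{y\,dy}{1+y}\ge\frac{v^2}{2\max(1,1+v)}.
$$

Take $v=q_j(x^2-1)$ with $x$ real. Then $\max(1,1+v)\le(1+|x|)^2$, so the right side is at least $q_j^2(|x|-1)^2/2$. Summing over $j$ gives

$$
\log\frac{L(x)}{L(1)}\le\frac M2(x^2-1)-\frac\kappa8(|x|-1)^2 .\tag{A.1}
$$

Let $B=1+M$. Expanding $S^2$ shows that $P_{\theta'}=\mu e^{S^2/(2B)}/Z$, where $Z=\mathbb E_\mu e^{S^2/(2B)}$. The Gaussian transform and (A.1) yield

$$
Z=\sqrt{\frac B{2\pi}}\int_{\mathbb R}L(x)e^{-Bx^2/2}\,dx
\le L(1)e^{-M/2}\sqrt{\frac B{2\pi}}\int_{\mathbb R}e^{-x^2/2-\kappa(|x|-1)^2/8}\,dx .
$$

The last integral is at most

$$
2\int_{\mathbb R}e^{-x^2/2-\kappa(x-1)^2/8}\,dx\le2\sqrt{\frac{2\pi}{1+\kappa/4}},
$$

because the exponent is minus a nonnegative quadratic with leading coefficient $(1+\kappa/4)/2$. Thus

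$$
Z\le4L(1)e^{-M/2}\sqrt{B/(4+\kappa)}.
$$

Finally, $|S|\le B/2+S^2/(2B)$, so

$$
P_\theta(f_{\mathcal V\setminus\{u\}})=\frac{\mu\,\cosh(\theta_u+S)}{L(1)\cosh\theta_u}\le\frac{\mu\,e^{|S|}}{L(1)}\le\frac{e^{B/2}Z}{L(1)}\,P_{\theta'}\le4\sqrt{\frac{eB}{4+\kappa}}\,P_{\theta'}.\qquad\blacksquare
$$

### A.2 Proof for Lemma 3.2

Expanding each exponential and summing over the spins gives

$$
\sum_f\exp\Big\{\sum_{s<t}\theta_{st}f_sf_t\Big\}=2^{|\mathcal V|}\sum_{n\text{ even}}\ \prod_{s<t}\frac{\theta_{st}^{n_{st}}}{n_{st}!},
$$

where the last sum is over even multigraphs. Differentiation shows that a random current satisfies

$$
\mathbb E\,n_{st}=\theta_{st}\,\mathbb E_\theta[f_sf_t].\tag{A.2}
$$

Multiplying the couplings at $u$ by $z$ shows that the degree $D_u$ of $u$ in a random current has generating function $\mathbb Ez^{D_u}=\mathbb E_\theta e^{(z-1)f_uS_u}$. Therefore

$$
\mathbb ED_u=M_u,\qquad\operatorname{Var}D_u=M_u+\operatorname{Var}_\theta(f_uS_u)=2M_u-\kappa_u.\tag{A.3}
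$$

Number the parallel edges of $\Gamma$ between each pair of nodes in uniformly random order. Suppose $\Gamma$ has multiplicities $m_{st}$. A specified even subgraph with multiplicities $n_{st}$ is the red one with weight

$$
\prod_{s<t}\frac{\theta_{st}^{m_{st}}}{n_{st}!\,(m_{st}-n_{st})!}\binom{m_{st}}{n_{st}}^{-1}=\prod_{s<t}\frac{\theta_{st}^{m_{st}}}{m_{st}!}.
$$

So, given $\Gamma$, the red subgraph is uniform on the even subgraphs of $\Gamma$. These form a group under symmetric difference. This is the observation behind the switching lemma of [7].

Summing degrees over a component of $\Gamma-u$ shows that every even subgraph contains an even number of edges of each bundle at $u$. In particular, bundles have even size, and **the two edges of a bundle of size two have the same color**.

Put $\varepsilon_\alpha=-1$ for a red edge $\alpha$ and $\varepsilon_\alpha=+1$ for a blue one. For distinct edges $\alpha,\beta$ at $u$, we claim that

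$$
\mathbb E[\varepsilon_\alpha\varepsilon_\beta\mid\Gamma]=\mathbb I\big(\{\alpha,\beta\}\text{ is a bundle at }u\big).\tag{A.4}
$$

The case of a bundle was just proved. Otherwise, the bundle containing $\alpha$ has an edge $\gamma\notin\{\alpha,\beta\}$. Join the other ends of $\alpha$ and $\gamma$ by a path in $\Gamma-u$, possibly of length zero. This gives a cycle containing $\alpha$ but not $\beta$. Exchanging the colors on that cycle preserves the conditional law and reverses the sign of $\varepsilon_\alpha\varepsilon_\beta$, which proves (A.4).

Let $\ell_u$ be the number of edges in bundles at $u$ of size two. The sum $\sum_{\alpha\ni u}\varepsilon_\alpha$ is the difference of two independent copies of $D_u$. By (A.3) and (A.4),

$$
4M_u-2\kappa_u=\mathbb E\Big(\sum_{\alpha\ni u}\varepsilon_\alpha\Big)^2=\mathbb E\deg_\Gamma(u)+\mathbb E\ell_u .
$$

Since $\mathbb E\deg_\Gamma(u)=2M_u$, we conclude that $2\kappa_u=\mathbb E[\deg_\Gamma(u)-\ell_u]$. $\blacksquare$

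### A.3 Proof for Lemma 3.3

An *incidence* is a pair $(u,\alpha)$ in which $u$ is hidden and $\alpha$ is an edge of $\Gamma$ at $u$. Its *tip* is the other end of $\alpha$, which lies in $\mathcal H\cup\mathcal N$. An edge between two hidden nodes gives two incidences. An incidence is *thin* if the bundle at $u$ containing $\alpha$ has size two, and *thick* otherwise. By Lemma 3.2, the expected number of thick incidences is $2\sum_{u\in\mathcal H}\kappa_u$.

Let $X_s$ and $Y_s$ count the red and the blue incidences with tip $s$. They are independent and identically distributed. Write $\lambda_s$ for their mean. By (A.2), $\sum_{s\in\mathcal H\cup\mathcal N}\lambda_s=\overline M$. Call $s$ *mixed* if $X_s\ge1$ and $Y_s\ge1$.

**Step 1: the probability of being a tip.** Apply (A.4) at the node $s$. Each edge at $s$ is conditionally correlated with at most one other edge at $s$. Hence

$$
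2\operatorname{Var}X_s=\mathbb E(X_s-Y_s)^2\le2\,\mathbb E(X_s+Y_s)=4\lambda_s .
$$

The second moment inequality now gives

$$
\mathbb P(X_s\ge1)\ge\frac{\lambda_s}{2+\lambda_s}.\tag{A.5}
$$

**Step 2: at most $4k$ thin incidences have a mixed tip.** Let $(u,\alpha)$ be thin with mixed tip $s$, and let $C$ be the component of $\Gamma-u$ containing $s$. There is an incidence $(u',\beta)$ with tip $s$ whose color differs from that of $\alpha$. If $u'=u$, then $\alpha$ and $\beta$ would form a bundle of size two with different colors, which is impossible. So $u'\ne u$, and $C$ contains the hidden node $u'$.

It therefore suffices to show that there are at most $2k$ pairs $(u,C)$ in which $u$ is hidden and $C$ is a component of $\Gamma-u$ that is adjacent to $u$ and contains a hidden node. Each such pair accounts for at most two thin incidences.

Choose a root in every connected component of $\Gamma$, and fix a shortest path from each node to its root. For each $u$, at most one pair $(u,C)$ has the root inside $C$. This gives at most $k$ pairs.

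For any other pair, choose a hidden node $v\in C$ closest to the root. The fixed path from $v$ must leave $C$ through $u$, and by the choice of $v$ it meets no other hidden node before $u$. Thus $v$ determines $u$, and then determines $C$. This gives at most $k$ further pairs.

**Step 3: counting.** By Step 2, independence and (A.5),

$$
2\sum_{u\in\mathcal H}\kappa_u+4k\ \ge\ \sum_s\mathbb E\big[(X_s+Y_s)\,\mathbb I(s\text{ is mixed})\big]
=2\sum_s\lambda_s\,\mathbb P(X_s\ge1)\ \ge\ 2\sum_s\frac{\lambda_s^2}{2+\lambda_s}.
$$

The sums over $s$ have $N=d+k$ terms, so the Cauchy–Schwarz inequality gives (3.3).

**Step 4: selection.** Put $K=\sum_{u\in\mathcal H}(4+\kappa_u)\ge4k$ and $K'=K-2k$. Inequality (3.3) reads $\overline M^{\,2}\le K'(2N+\overline M)$, which implies $\overline M\le K'+\sqrt{2NK'}$. Hence

$$
\min_{u\in\mathcal H}\frac{1+M_u}{4+\kappa_u}\le\frac{k+\overline M}{K}\le1+\sqrt{\frac{2N}{K}}\le\Big(1+\frac1{\sqrt2}\Big)\sqrt{\frac Nk}.
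$$

The last assertion follows because $16e(1+1/\sqrt2)<81$. $\blacksquare$

### A.4 Proof for Theorem 3.1

The update (3.1) only increases couplings, and only between neighbors of the deleted node. By induction, every intermediate model is a ferromagnet whose expert set is contained in $\mathcal N$. This proves the assertion about $\tilde\theta$.

When $j$ hidden nodes remain, Lemmas 3.1 and 3.3 show that the marginal over the selected node is at most $9((d+j)/j)^{1/4}$ times the next model. This inequality is preserved on summing over the other hidden spins. Multiplying the factors for $j=k,\dots,1$ gives (3.4), since

$$
\prod_{j=1}^k\frac{d+j}{j}=\binom{d+k}{k}.
$$

Taking logarithms and averaging under $\widetilde P_\theta$ bounds the divergence. The statement about $\theta_0$ follows from the last sentence of Lemma 3.1. $\blacksquare$

### A.5 Proof for Lemma 4.1

For any Ising model $Q$, the function $\log Q$ is a polynomial of degree at most two. Hence $\mathbb E_P\log Q=\mathbb E_R\log Q$, and

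$$
D_{KL}(P\|Q)=H(R)-H(P)+D_{KL}(R\|Q)\ge H(R)-H(P).\qquad\blacksquare
$$

### A.6 Proof for Theorem 4.1

After reversing labels, we may assume $a_s\ge0$. Write $w_s=\theta_{0s}$, $A_2=\sum_sa_s^2$ and $A_4=\sum_sa_s^4$.

**Upper bound.** The variables $f_0f_s$ are independent with means $a_s$. Since $a_s\le1/2$, we have $a_s\le w_s\le1.1\,a_s$. Also

$$
a-(1-a^2)\operatorname{artanh}a=\sum_{j\ge1}\frac{2a^{2j+1}}{4j^2-1}\ge\frac23a^3 .
$$

Therefore

$$
M_0=\sum_sw_sa_s\le1.1A_2,\qquad\kappa_0=\sum_sw_s\big(a_s-(1-a_s^2)w_s\big)\ge\frac23A_4 .
$$

As $16e\cdot1.1\cdot\frac32<81$, Lemma 3.1 gives

$$
\Delta(\widetilde P_\theta)\le\frac12\log\frac{1+A_2}{1+A_4}+\log9 .
$$

**Lower bound.** If $A_2<1$, the claim follows from $\Delta\ge0$. Assume $A_2\ge1$, and put $\delta=(1+A_4)^{-1/2}$. Let $T$ be a symmetric random variable with $T^2$ uniform on $[1-\delta,1+\delta]$. Given $T$, draw independent signs $f_s$ with means $Ta_s$, and call their joint law $R$. Both $R$ and $\widetilde P_\theta$ have zero means and pair moments $a_sa_t$.

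The density of $T$ equals $|x|/(2\delta)\le1/(\sqrt2\,\delta)$ on its support, so its differential entropy is at least $\log(\sqrt2\,\delta)$. The estimator $\sum_sa_sf_s/A_2$ of $T$ has mean squared error at most $1/A_2$. Since the Gaussian maximizes entropy for a given second moment, the conditional differential entropy of $T$ given $f$ is at most $\frac12\log(2\pi e/A_2)$. Thus

$$
I(T;f)\ge\frac12\log\frac{\delta^2A_2}{\pi e}.
$$

A sign with mean $x$ has entropy $\log2-G(x^2)$, where

$$
G(v)=\sum_{j\ge1}\frac{v^j}{2j(2j-1)},\qquad G''(v)\le\frac1{4(1-v)}\le\frac12\quad\text{for }0\le v\le\frac12 .
$$

We have $T^2a_s^2\le1/2$, $\mathbb ET^2=1$ and $\operatorname{Var}(T^2)=\delta^2/3$. Taylor's theorem therefore gives

$$
\mathbb EG(T^2a_s^2)-G(a_s^2)\le\frac{\delta^2a_s^4}{12}.
$$

Now $H(R)=I(T;f)+H(f\mid T)$, whereas $H(\widetilde P_\theta)\le\log2+\sum_s\big(\log2-G(a_s^2)\big)$. It follows that

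$$
H(R)-H(\widetilde P_\theta)\ge\frac12\log\frac{\delta^2A_2}{4\pi e}-\frac{\delta^2A_4}{12}\ge\frac12\log\frac{A_2}{1+A_4}-2.\tag{A.6}
$$

Lemma 4.1 and $A_2\ge(1+A_2)/2$ complete the proof. $\blacksquare$

### A.7 Proof for Theorem 4.2

**The additive estimate.** The upper bound follows from Theorem 3.1, since $\log9<3$. For the lower bound, put $m=\lfloor d/k\rfloor$ and note that

$$
\frac14\log\binom{d+k}k\le\frac k4\log\big(e(m+2)\big).
$$

If $m\le15$, the right side is less than $3k$ and there is nothing to prove. If $m\ge16$, it is at most $k(\frac14\log m+0.3)$.

In the latter case take $k$ disjoint stars, each with $m$ experts and $a_s=m^{-1/4}\le1/2$. Each star has $A_2=\sqrt m$ and $A_4=1$. The product of $k$ copies of the law $R$ from A.6 has the same first and second moments as the observed marginal. By Lemma 4.1 and (A.6),

$$
\Delta^*(d,k)\ge k\Big(\frac14\log m-\frac12\log2-2\Big)\ge\frac14\log\binom{d+k}k-3k .
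$$

**The order of magnitude.** We have

$$
k\log(1+d/k)\le\log\binom{d+k}k\le k\log(1+d/k)+k.
$$

So the additive estimate settles the case $d\ge e^{24}k$. For $4\le d<e^{24}k$, the quantity $k\log(1+d/k)$ has order $d$, and we show that $\Delta^*(d,k)$ does too.

For the upper bound, let $\mu$ be the ferromagnet obtained by deleting all hidden nodes. Then $\widetilde P_\theta=\mu\,g(f_{\mathcal N})/\mathbb E_\mu g$, where $g$ is the sum over the hidden spins of the deleted factors. Expanding the exponentials shows that $g$ and the marginal of $\mu$ on $\mathcal N$ are multilinear polynomials with nonnegative coefficients. Both are therefore maximal at the all-plus configuration. Hence $\mathbb E_\mu g\ge2^{-d}\max g$, and $\widetilde P_\theta\le2^d\mu$.

For the lower bound, let $P_4$ be the observed marginal of a star with four experts and unit couplings. The coefficient of $f_1f_2f_3f_4$ in $\log P_4$ is

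$$
\tfrac18(\log\cosh4-4\log\cosh2)<0.
$$

For a small fixed $\eta>0$, the distribution $P_4+\eta f_1f_2f_3f_4$ thus has the same first and second moments as $P_4$, and its entropy is larger by some absolute constant $c>0$. Taking disjoint copies, and leaving unused hidden nodes isolated, gives $\Delta^*(d,k)\ge c\min(k,\lfloor d/4\rfloor)$. This has order $d$ in the range considered. $\blacksquare$

### A.8 Proof for Proposition 4.1

Every observed node has degree two, the hidden node has degree $d\ge4$, and no two experts are adjacent. So (G1)–(G3) hold.

For the $i$-th triple put $y_i=(f_s+f_{s'})/2\in\{-1,0,1\}$. Given $f_0$ and all the $y_i$, the triples are independent, with laws $\nu_{y_i}$ that do not involve $f_0$:

- under $\nu_{\pm1}$, we have $f_s=f_{s'}=\pm1$ and $f_r$ is uniform;
- under $\nu_0$, we have $f_{s'}=-f_s$ and $(f_s,f_r)$ has weight $e^{4f_sf_r}$.

The mean of $(f_s,f_{s'},f_r)$ under $\nu_y$ is $(y,y,0)$. Its second moments and its entropy depend only on $y^2\in\{0,1\}$.

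Suppose we change the law of $(y_1,\dots,y_m)$, preserving its first and second moments and keeping the conditional laws $\nu_y$. Then the first and second moments of the observed spins are preserved. Their entropy changes by exactly the change in $H(y_1,\dots,y_m)$.

In the original model, given $f_0$, the variables $f_0y_i$ are independent and take the values $1,0,-1$ with probabilities

$$
(p_+,p_0,p_-)=\frac{(e^2,\ 2\cosh4,\ e^{-2})}{2\cosh2+2\cosh4}.
$$

Put $q=p_++p_-\approx0.12109$ and $b=p_+-p_-\approx0.11673$. Then $\mathbb Ey_i=0$, $\mathbb Ey_i^2=q$, and $\mathbb Ey_iy_j=b^2$ for $i\ne j$. Since $H(p_+,p_0,p_-)\approx0.3800$,

$$
H(y_1,\dots,y_m)\le\log2+0.381\,m .
$$

Define a new law as follows. With probability $b^2$, all $y_i$ equal one uniformly chosen sign. Otherwise they are independent with probabilities $(\rho/2,1-\rho,\rho/2)$, where

$$
\rho=\frac{q-b^2}{1-b^2}\approx0.1089 .
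$$

The three moments above are unchanged. By concavity, the new entropy is at least

$$
m(1-b^2)\,H(\rho/2,1-\rho,\rho/2)\ge0.413\,m,
$$

the coefficient of $m$ on the left being approximately $0.4141$. Lemma 4.1 gives

$$
\Delta(\widetilde P_\theta)\ge0.032\,m-\log2=0.016\,d-\log2.\qquad\blacksquare
$$
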